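# Optimal Top-$K$ Ranking Does Not Need a Parametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact top-$K$ ranking of $n$ items when each edge of an Erdős–Rényi graph $\mathcal G_{n,p}$ is compared $L$ times. Chen, Fan, Ma and Wang proved that order $n\log n/\Delta_K^2$ comparisons suffice under the Bradley–Terry–Luce model, where $\Delta_K$ is the score separation, $p\gtrsim\log n/n$, and $L$ is at most polynomial in $n$.

We prove the same guarantee, over the same range of $p$ and $L$, when the winning probability is an *unknown* analytic function of the two scores that increases in the first. It need not depend on the scores through their difference. Our algorithm runs in polynomial time, and we show that the spectral method and the MLE both fail in this generality. For functions with $s$ derivatives, the guarantee holds when $L\lesssim(np)^{2s}$. If $p\to0$, no procedure can extend this range. For $s=1$ and $p\le n^{-1/2}$, we also determine the minimax separation for every $L$, up to a constant factor.

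## 1 Introduction

Suppose that $n$ items are to be ranked. Each pair is selected with a small probability $p$, and each selected pair is compared $L$ times. We want to identify the $K$ best items.

An item's record is subject to two kinds of chance: the outcomes of its comparisons, and the opponents it happened to draw. Repetition reduces only the first. The second is usually removed by assuming a formula for the winning probabilities. This paper asks whether that assumption is needed.

### 1.1 Popular approaches

1. **Fitting a parametric model.** In the Bradley–Terry–Luce (BTL) model, item $i$ beats item $j$ with probability $w_i/(w_i+w_j)$. Chen, Fan, Ma and Wang [5, Theorem 1] showed that the spectral method of [14] and the regularized MLE each recover the top $K$ items from order $n\log n/\Delta_K^2$ comparisons. They assume a fixed dynamic range, $p\gtrsim\log n/n$, and $L\le\mathrm{poly}(n)$. The required separation is thus $\sqrt{\log n/(npL)}$, which is optimal [6]. Chen, Gao and Zhang [4] later found the sharp constant and showed that the MLE attains it.

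2. **Counting wins.** Shah and Wainwright [18] showed that counting needs no model. In their design, the pairs are drawn afresh in every round. In the present design, their theorem gives the separation $\sqrt{\log n/(np)}$, which matches the parametric rate only for bounded $L$. As noted in [5], small $p$ with large $L$ is the difficult regime, and [18] does not cover it.

The first approach benefits fully from repetition, and the second needs no formula. *Can one procedure have both properties?*

### 1.2 Main contributions

Our main result removes the parametric hypothesis from the guarantee of [5].

> *The optimal BTL sample complexity is attainable in polynomial time for an unknown analytic comparison function, for all $p\gtrsim\log n/n$ and all polynomially bounded $L$.*

The admissible range of $L$ depends on smoothness. It is $L\lesssim(np)^{2s}$ with $s$ derivatives, and $\log L\le c\,np$ in the analytic case (Theorem 1). Both orders are sharp when $p\to0$ (Theorem 2). For $s=1$ on sparse graphs, we find the minimax rate beyond this range as well (Theorem 4).

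A new algorithm is needed, because neither method in [5] has this guarantee (Proposition 1). Our algorithm can also be used as a check on the MLE. The combined procedure keeps the sharp threshold of [4] when the BTL model is true (Corollary 1).

### 1.3 Notation

We write $d=np$ and $\sigma=L^{-1/2}$. The symbols $c,C$ and the relations $\lesssim,\gtrsim,\asymp$ involve positive constants that may depend on the model class, but not on $n,p,L,K$. Adjacency is written $i\sim j$. The clipping function is $\psi(x)=\max\{-1,\min\{x,1\}\}$. Throughout, $n$ is sufficiently large.

## 2 Statistical models and main results

### 2.1 Problem setup

**Preference scores.** The items have arbitrary unknown scores $\theta_i^*\in[0,1]$. For the analysis, we label them so that $\theta_1^*\ge\dots\ge\theta_n^*$, and set $\Delta_K=\theta_K^*-\theta_{K+1}^*$.

**Comparison function.** Item $i$ beats item $j$ with probability $y_{ij}^*=f(\theta_i^*,\theta_j^*)$, where $f$ is unknown. Fix $M\ge1$ and $s\in\{1,2,\dots,\infty\}$. The class $\mathcal F_s(M)$ consists of all $f:[0,1]^2\to[0,1]$ such that every $f(\cdot,v)$ is $C^s$ and
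$$f(u,v)+f(v,u)=1,\qquad \partial_uf\ge\frac1M,\qquad |\partial_u^\nu f|\le M^\nu\nu!\quad\text{for all integers }1\le\nu\le s. \tag{1}$$
Thus $s=\infty$ is the analytic case.

This class contains the BTL model with $w_{\max}/w_{\min}\le\kappa$, where we may assume $\kappa\ge2$. Indeed, write $w_i/w_{\max}=\kappa^{-1}+(1-\kappa^{-1})\theta_i^*$. Differentiation gives $f\in\mathcal F_\infty(8\kappa)$, and $\Delta_K$ is within a factor of two of the separation in [5]. For suitable $M$, the class also contains the Thurstone model and its variants in which the noise level is a positive analytic function of the score.

**Comparison graph and outcomes.** The graph $\mathcal G\sim\mathcal G_{n,p}$ is observed, and each edge is compared $L$ times independently. Let $y_{ij}=1-y_{ji}$ be the fraction won by $i$. This is the transpose of the convention in [5].

**Goal.** We seek the set of the $K$ items with the largest scores. A procedure may use $p$, $s$ and $M$, but not $f$.

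### 2.2 Algorithm

The tuning parameters are integers $r,B\ge1$ and a width $\eta>0$. For a large absolute constant $c_*$, we require
$$d_0:=c_*(Br+\log n)\le d. \tag{2}$$

Cut $[0,1]$ into $B$ equal bins. Let $\mathcal P$ be the space of functions that are polynomials of degree at most $r$ on each bin. Let $\mathcal S$ consist of the continuous $g\in\mathcal P$ whose derivative on each bin has the form
$$g'=\sum_{\nu=0}^{r-1}b_\nu t^\nu,\qquad b_0-\sum_{\nu\ge1}|b_\nu|\ge1,$$
where $t\in[0,1]$ is the relative position in the bin. The set $\mathcal S$ is a polyhedron, and its members satisfy $g'\ge1$. We extend $g^{-1}$ by $0$ below the range of $g$ and by $1$ above it. The extension is $1$-Lipschitz.

**Algorithm 1.**

0. **Split.** Assign each edge independently to $\mathcal E_1$ or to $\mathcal E_2$, each with probability $d_0/(40d)$, and otherwise to $\mathcal E_3$.

1. **Embed.** Solve the linear program
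$$\min_{x\in\mathbb R^n,\ g_1,\dots,g_n\in\mathcal S}\ \sum_{(i,j):\,\{i,j\}\in\mathcal E_1}|g_j(y_{ij})-x_i|. \tag{3}$$
Set $z_{ij}=\hat g_j^{-1}(\hat x_i)$ for all $i,j$.

2. **Predict.** For all items $i,a$, choose $\hat h_{ia}\in\mathcal P$ to minimize
$$\#\{j:\{i,j\}\in\mathcal E_2,\ |y_{ij}-h(z_{ja})|>\eta/8\}.$$
Set $H_{ij}^a=\hat h_{ia}(z_{ja})$.

3. **Certify.** For $i\ne l$, let $J_{il}$ be the set of $j\notin\{i,l\}$ such that neither $\{i,j\}$ nor $\{l,j\}$ lies in $\mathcal E_1\cup\mathcal E_2$. Compute
$$T_{il}^a=\sum_{j\in J_{il}}\left[\mathbf 1_{\{i,j\}\in\mathcal E_3}\,\psi\Big(\frac{y_{ij}-H_{ij}^a}{\eta}\Big)-\mathbf 1_{\{l,j\}\in\mathcal E_3}\,\psi\Big(\frac{y_{lj}-H_{ij}^a}{\eta}\Big)\right].$$
Certify $i\succ l$ if $\max_aT_{il}^a>8\sqrt{d\log n}$.

4. **Output** an ordering consistent with $\succ$, and its first $K$ items. If $\succ$ has a cycle, output any ordering.

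### 2.3 Main results

**Theorem 1.** Fix $s$, $M$ and $c_2>0$. There are constants $c_0,c_1,c_3>0$ with the following property. Suppose that $f\in\mathcal F_s(M)$, that $p\ge c_0\log n/n$, and that
$$L\le c_2(np)^{2s}\quad\text{if }s<\infty,\qquad L\le e^{c_3np}\quad\text{if }s=\infty. \tag{4}$$
Suppose also that
$$\frac{n^2pL}{2}\ge\frac{c_1n\log n}{\Delta_K^2}. \tag{5}$$
Then, with probability $1-O(n^{-10})$, Algorithm 1 tuned as in Section 2.4 recovers the top $K$ items exactly, in time polynomial in $n$ and $L$.

*Remark 1.* For $s=\infty$, any fixed polynomial bound on $L$ implies (4) once $c_0$ is large enough. Theorem 1 therefore covers the setting of [5, Theorem 1], with the single BTL function replaced by an infinite-dimensional class.

*Remark 2.* The order in (5) is optimal even for a known BTL model. With $\kappa$ fixed and $n^2pL\le c(\kappa)\,n\log n/\Delta_K^2$, every procedure errs with probability at least $1/4$ on some score vector of that separation [6, Theorem 2].

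The certificates can also protect any other estimator $\hat S$ of the top-$K$ set. Define its *checked version* as follows. Keep $\hat S$ unless $i\succ l$ is certified for some $i\notin\hat S$ and $l\in\hat S$. In that case, use the output of Algorithm 1.

**Corollary 1.** Under the hypotheses of Theorem 1, the checked version of any estimator is correct with probability $1-O(n^{-10})$. Under any BTL model with a unique top-$K$ set, and any tuning satisfying (2), checking raises the error probability by at most $2n^{-10}$.

Without this check, the two methods of [5] can fail even when $L$ is very large. In our notation, the spectral method ranks by a probability vector $\pi$ solving
$$\sum_{j\sim i}(y_{ij}\pi_j-y_{ji}\pi_i)=0\quad\text{for all }i.$$
The regularized MLE ranks by the minimizer, over $x\perp\mathbf 1$, of
$$\sum_{i<j,\ i\sim j}\big[\log(1+e^{x_i-x_j})-y_{ij}(x_i-x_j)\big]+\frac\lambda2\|x\|_2^2 .$$

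**Proposition 1.** Let $f(u,v)=\frac12+\frac{u-v}4$ and $n=2K$. Give $K-1$ items the score $1$, give $K-1$ items the score $0$, and give the remaining two the scores $\frac12\pm\frac\Delta2$. Suppose that $c_0\log n/n\le p\le1/2$, that $L\ge n\log n$, and that $0<\Delta=o((np)^{-1/2})$. Then the spectral method errs with probability at least $\frac12-o(1)$. So does the MLE with any $0\le\lambda\lesssim\sqrt{np\log n/L}$.

The proof is in Appendix B. At $L=\lceil n\log n\rceil$, Algorithm 1 succeeds on these instances at a separation of order $n^{-1/2}(np)^{-1/2}$.

The next theorem shows that restriction (4) is inherent in the problem.

**Theorem 2.** Let $M\ge8$, $1\le K<n$, $np\ge\log n$ and $p\to0$. Suppose that
$$\frac{L}{(np)^{2s}}\to\infty\quad\text{if }s<\infty,\qquad\frac{\log L}{np}\to\infty\quad\text{if }s=\infty. \tag{6}$$
For every constant $c_1$, every procedure errs with probability at least $n^{-o(1)}$ on some instance with $f\in\mathcal F_s(M)$ that satisfies (5). If $p\le1/\log n$ and (6) holds with $np\log^2n$ in place of $np$, this error probability is bounded away from zero.

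### 2.4 Entrywise control of the ranking

Call an ordering *$\delta$-accurate* if it places $i$ before $l$ whenever $\theta_i^*-\theta_l^*\ge\delta$. If $i_k$ is the $k$th item of such an ordering, then
$$\max_k|\theta^*_{i_k}-\theta_k^*|\le\delta. \tag{7}$$
Indeed, $\theta^*_{i_k}<\theta^*_k-\delta$ would force $k$ items to precede $i_k$, and the other direction is symmetric. Since the scores themselves are not identifiable, (7) takes the place of an $\ell_\infty$ estimation bound.

Put
$$A=8M^4,\qquad\tau=\sigma+2(A/B)^r.$$

**Theorem 3.** Assume (2).

1. For any array $y^*$, with probability at least $1-2n^{-10}$, no relation $i\succ l$ is certified for which $y_{ij}^*\le y_{lj}^*$ for all $j$.
2. Suppose that $f\in\mathcal F_s(M)$, $r\le s$, $B\ge16A^3$ and $\eta=10^5A^3\tau$. With probability $1-O(n^{-10})$, the relation $i\succ l$ is certified for all pairs with
$$\theta_i^*-\theta_l^*\ge\delta:=100M\eta\sqrt{\frac{\log n}{np}},$$
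and the output ordering is $\delta$-accurate.

**Proof of Theorem 1.** For finite $s$, take $r=s$ and $B=\lfloor d/(2c_*s)\rfloor$. For $s=\infty$, take $r=\lceil\log L\rceil+1$ and $B=\lceil16A^3\rceil$. Take $\eta$ as in Theorem 3.

If $c_0$ is large and $c_3$ is small, then (2) holds and $B\ge16A^3$. Moreover $(A/B)^r\lesssim\sigma$. This follows from (4) in the first case and from $A/B\le1/16$ in the second. Hence $\delta\lesssim\sqrt{\log n/(npL)}$, and (5) gives $\delta\le\Delta_K$ when $c_1$ is large. Exact recovery follows from Theorem 3.

For the running time, only the prediction step needs attention. It separates over the bins. A bin with $m$ data points gives $2m$ linear inequalities in $r+1$ unknowns. The polynomials fitting an optimal subset of the points form a nonempty polyhedron. A minimal face of that polyhedron is an affine space defined by at most $r+1$ tight constraints. It therefore suffices to try one solution of each such linear system.

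There are at most $\min\{(2m+1)^{r+1},4^m\}$ systems. For finite $s$, the first bound is polynomial. For $s=\infty$, Chernoff's bound gives $m\le d_0\lesssim\log(nL)$ for all items with probability $1-O(n^{-10})$, so the second bound is polynomial. ∎

**Proof of Corollary 1.** Under the hypotheses of Theorem 1, all relations $i\succ l$ with $i\le K<l$ are certified with probability $1-O(n^{-10})$. Any incorrect $\hat S$ is then replaced by the correct set. Under a BTL model, part 1 of Theorem 3 shows that a correct $\hat S$ is kept, outside an event of probability $2n^{-10}$. ∎

### 2.5 Heuristic arguments

This subsection is motivation only.

For a fixed opponent $j$, the score $\theta_i^*$ is an increasing function of $y_{ij}^*$. Calling that function $g_j$, we obtain the equations $g_j(y_{ij}^*)=\theta_i^*$, which are linear in all the unknowns. This explains (3). The constraint $g_j'\ge1$ excludes the constant solution.

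The program need not recover the scores, and it may treat a few items badly, including those near rank $K$. We use it only to describe most *opponents* by one number each. Every item then learns its own response to that number from its own comparisons.

Subtracting the prediction removes the effect of the draw of opponents. Clipping limits the damage from opponents that are predicted badly. Since the same prediction is subtracted for $i$ and for $l$, prediction errors cannot reverse the sign of the expected statistic.

Finally, an item with $d$ opponents can fit about $d$ coefficients. The approximation error is then $d^{-s}$, or $e^{-cd}$ in the analytic case. Condition (4) says that this error is at most of the order of the noise $L^{-1/2}$.

### 2.6 Other related works

Within the BTL model, the results of [5] have been extended to uncertainty quantification [9], monotone adversaries [20] and general comparison graphs [10, 21]. Han, Xu and Chen [11] treat more general comparison laws of known form. Estimation of the probability matrix under monotonicity assumptions is studied in [3, 17]. To our knowledge, these works do not give the separation $\sqrt{\log n/(npL)}$ on a sparse graph with growing $L$ and an unknown comparison function.

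The closest antecedent of (3) is the work of Oliveira, Ailon and Davidov [15]. They fit the scores together with a single unknown link in the model $F(\theta_i-\theta_j)$; see also [19]. Fitting transformations of the data goes back to Kruskal [12] and to Breiman and Friedman [2].

The prediction step is a maximum-consensus fit [8], and the certification step is a clipped form of regression adjustment. Refining an ordering with successive fresh samples, as in Appendix C, is used in noisy sorting [13]. Our lower bounds use Le Cam's method with mixtures, in the spirit of [16], with the cosine prior familiar from the van Trees inequality.

## 3 Extension: any number of repetitions

Beyond the range (4), Theorem 2 shows that the parametric rate fails. For $s=1$ on sparse graphs, we identify the rate that replaces it. Define
$$\Delta^\star=\sqrt{\frac{\log n}{npL}}+\frac{\sqrt{\log n}}{np\,L^{1/4}}+\frac{\log n}{(np)^2}.$$

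**Theorem 4.** Fix $M\ge8$. There are constants $c_0,c,C>0$ such that the following hold whenever $c_0\log n/n\le p\le n^{-1/2}$, $L\ge1$ and $1\le K<n$.

1. A polynomial-time procedure recovers the top $K$ items with probability $1-O(n^{-9})$ on every instance with $f\in\mathcal F_1(M)$ and $\Delta_K\ge C\Delta^\star$.
2. Every procedure errs with probability at least $1/(16n)$ on some instance with $f\in\mathcal F_1(M)$ and $\Delta_K=c\Delta^\star$.

Thus $\Delta^\star$ is the minimax separation at the confidence level $1-O(n^{-5})$ used in [5]. It has three regimes:

| Number of repetitions | Order of $\Delta^\star$ |
|---|---|
| $L\le(np)^2$ | $\sqrt{\log n/(npL)}$ |
| $(np)^2\le L\le(np)^4/\log^2n$ | $\sqrt{\log n}\,/\,(np\,L^{1/4})$ |
| $L\ge(np)^4/\log^2n$ | $\log n/(np)^2$ |

Part 1 is proved in Appendix C, and part 2 in Section 6.3.

## 4 Discussion

Smoothness can replace the BTL model at a constant-factor cost, up to a number of repetitions set by the degree of the graph. Several questions remain.

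*Constants and computation.* We have not optimized the constants, and the exponent in the running time depends on $s$ and $M$. A nearly linear-time method would be useful.

*Higher smoothness.* For $s\ge2$, we locate the end of the parametric regime but do not determine the minimax rate beyond it.

*Other designs.* Our proofs use a fixed $M$ and the fact that all items draw opponents from the same distribution. They do not address a growing dynamic range or general graphs.

## 5 Analysis for Algorithm 1

This section proves Theorem 3.

### 5.1 Preliminaries

We use three lemmas, proved in Appendix A. The first is a one-sided Vapnik–Chervonenkis inequality for Bernoulli sampling.

**Lemma 1.** Let $|\Omega|\le N$, and let $S$ contain each element of $\Omega$ independently with probability $q$. Attach to each element at most four fixed affine functions on $\mathbb R^D$. Let $U_\xi$ be the set of elements for which one of these functions is positive at $\xi$. For $0<\beta\le1$, with probability at least $1-(512/\beta^2)^De^{-\beta^2qN/16}$,
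$$|U_\xi|\le q^{-1}|U_\xi\cap S|+\beta N\qquad\text{for all }\xi\in\mathbb R^D.$$

The second lemma is the only place where higher derivatives are used. Write $f_v=f(\cdot,v)$.

**Lemma 2.** Let $f\in\mathcal F_s(M)$, $r\le s$ and $B\ge16A^3$. Let $\varphi$ be $f_v^{-1}$ or $f_{v'}\circ f_v^{-1}$, defined on $f_v([0,1])$. There is a $2A$-Lipschitz function $\tilde\varphi$ on $[0,1]$ such that $2A\tilde\varphi\in\mathcal S$ and $|\tilde\varphi-\varphi|\le2(A/B)^r$ on $f_v([0,1])$.

The third lemma shows that clipping preserves small signals. Define
$$Q(u;x)=\mathbb E\,\psi\Big(\frac{X/L-x}{\eta}\Big),\qquad X\sim\mathrm{Bin}(L,u).$$

**Lemma 3.** The function $Q(u;x)$ is nondecreasing in $u$. If $\eta\ge4\sigma$, $|u-x|\le\eta/4$ and $0\le u'\le u\le1$, then
$$Q(u;x)-Q(u';x)\ge\frac34\min\Big\{\frac{u-u'}\eta,\frac14\Big\}.$$

Generate $y_{ij}$ for all pairs in advance, independently of the graph. Put $\beta=1/64$ and $q=d_0/(40n)$. Let $\mathcal A_0$ be the event that, for every $i$,

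- at most $\beta n$ indices $j$ satisfy $|y_{ij}-y_{ij}^*|>8\sigma$, and
- at most $n/16$ indices $j$ satisfy $\{i,j\}\in\mathcal E_1\cup\mathcal E_2$.

For a single $j$, the first condition has probability at most $\beta/4$ by Chebyshev's inequality, and the second has probability $2q\le1/20$. Hoeffding's inequality gives $\mathbb P(\mathcal A_0)\ge1-2ne^{-cn}$.

The proof has three steps. Step I finds one column of $z$ that is mostly accurate. Step II shows that this column yields good predictions for *every* item. Step III analyzes the certificates. Steps I and II assume the hypotheses of part 2 of the theorem.

### 5.2 Step I: a good column

**Lemma 4.** There is an index $a$, determined by $\mathcal E_1$ and its outcomes, such that with probability $1-O(n^{-10})$,
$$|z_{ja}-y_{ja}^*|\le41A^2\tau/\beta \tag{8}$$
for all but $6\beta n$ indices $j$.

*Proof.* Apply Lemma 2 to $f_{\theta_j^*}^{-1}$, obtaining $\tilde\varphi_j$. The choice $g_j=2A\tilde\varphi_j$, $x_i=2A\theta_i^*$ is feasible in (3). With $X_{ij}=|y_{ij}-y_{ij}^*|/\sigma$, its residuals satisfy
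$$|g_j(y_{ij})-x_i|\le4A^2\tau(1+X_{ij}).$$
Hoeffding's lemma gives $\mathbb Ee^{X_{ij}}\le2e^{1/8}\le3$. Therefore
$$\mathbb E\exp\Big(\sum_{\{i,j\}\in\mathcal E_1}(1+X_{ij})\Big)\le(1+8q)^{n^2/2}\le e^{4qn^2}.$$
The sum is thus at most $5qn^2$, except with probability $e^{-qn^2}$. On that event, the optimal value of (3) is at most $40A^2\tau qn^2$.

Call an unordered pair, observed or not, *bad* for $(x,g)$ if one of its two residuals exceeds $40A^2\tau/\beta$. At most $\beta qn^2$ pairs of $\mathcal E_1$ are bad for the optimizer.

Condition on all the $y_{ij}$. Badness of a pair is described by four affine functions of $(x,g)$, which lies in a space of dimension $n+n(Br+1)\le3nBr$. Apply Lemma 1 with $N=n^2$. Since $qN=nd_0/40$, its failure probability is $O(n^{-10})$ when $c_*$ is large. Hence at most $2\beta n^2$ unordered pairs are bad for the optimizer.

Because $\hat g_j^{-1}$ is $1$-Lipschitz, we have $|z_{ij}-y_{ij}|\le|\hat x_i-\hat g_j(y_{ij})|$. On $\mathcal A_0$, the number of ordered pairs $(j,a)$ violating (8) is therefore at most
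$$4\beta n^2+\beta n^2+n\le6\beta n^2,$$
where $n$ accounts for the diagonal. Take $a$ to be the first index with the fewest violations. ∎

### 5.3 Step II: predictions for every item

Let $\Omega_i=\{j\ne i:\{i,j\}\notin\mathcal E_1\}$, and let $a$ be as in Lemma 4.

**Lemma 5.** With probability $1-O(n^{-10})$, for every $i$, at most $n/4$ indices $j\in\Omega_i$ satisfy $|H_{ij}^a-y_{ij}^*|>\eta/4$.

*Proof.* Condition on $\mathcal E_1$ and on all the $y_{ij}$. Assume the conclusion of Lemma 4 and the first condition in $\mathcal A_0$. By skew-symmetry,
$$y_{ij}^*=1-\big(f_{\theta_i^*}\circ f_{\theta_a^*}^{-1}\big)(y_{ja}^*).$$
Let $\tilde\varphi$ approximate this composition as in Lemma 2, and put $h=1-\tilde\varphi\in\mathcal P$. For all but $7\beta n$ indices $j\ne i$,
$$|y_{ij}-h(z_{ja})|\le8\sigma+2(A/B)^r+82A^3\tau/\beta\le\eta/8.$$

For $j\in\Omega_i$, the pairs $\{i,j\}$ enter $\mathcal E_2$ independently with probability $q_2=q/(1-q)\ge q$. By Chernoff's bound, $h$ misses at most $14\beta q_2n$ sampled points, except with probability $n^{-11}$. The minimizer $\hat h_{ia}$ misses no more.

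Apply Lemma 1 on $\Omega_i$ with $N=n$ and $D=B(r+1)$. Except with probability $n^{-11}$, at most $15\beta n$ indices $j\in\Omega_i$ have $|y_{ij}-H_{ij}^a|>\eta/8$. At most $\beta n$ further indices have $|y_{ij}-y_{ij}^*|>\eta/8$. Since $16\beta=1/4$, a union bound over $i$ finishes the proof. ∎

### 5.4 Step III: the certificates

Now condition only on $\mathcal H$, which consists of $\mathcal E_1$, $\mathcal E_2$ and the outcomes on these edges. It determines all the $H_{ij}^a$ and $J_{il}$. The remaining pairs enter $\mathcal E_3$ independently with probability
$$q_3=\frac{p-2q}{1-2q}\in[p/2,p],$$
and their outcomes are independent of $\mathcal H$. Consequently,
$$\mathbb E[T_{il}^a\mid\mathcal H]=q_3\sum_{j\in J_{il}}\big[Q(y_{ij}^*;H_{ij}^a)-Q(y_{lj}^*;H_{ij}^a)\big]. \tag{9}$$

The statistic is a sum of at most $2n$ conditionally independent variables in $[-1,1]$, with total variance at most $2d$. Bernstein's inequality [1] and a union bound show that, with probability at least $1-2n^{-10}$, all triples $(i,l,a)$ satisfy
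$$\big|T_{il}^a-\mathbb E[T_{il}^a\mid\mathcal H]\big|\le\sqrt{52d\log n}+18\log n\le8\sqrt{d\log n}. \tag{10}$$
If $y_{ij}^*\le y_{lj}^*$ for all $j$, then (9) is nonpositive by Lemma 3. This proves part 1.

For part 2, take $a$ from Lemma 4. By $\mathcal A_0$ and Lemma 5, with probability $1-O(n^{-10})$, every $J_{il}$ contains at least $n-2-n/8-n/4\ge n/2$ indices with $|H_{ij}^a-y_{ij}^*|\le\eta/4$.

Suppose $\theta_i^*-\theta_l^*\ge\delta$. Then $y_{ij}^*-y_{lj}^*\ge\delta/M$ for all $j$. Every term of (9) is nonnegative, and Lemma 3 gives
$$\mathbb E[T_{il}^a\mid\mathcal H]\ge\frac{3d}{16}\min\Big\{100\sqrt{\frac{\log n}d},\frac14\Big\}>16\sqrt{d\log n},$$
where we used $d\ge c_*\log n$. By (10), $i\succ l$ is certified.

Finally, by part 1, every certified relation has $\theta_i^*>\theta_l^*$. Hence $\succ$ has no cycle, and the output is $\delta$-accurate. ∎

## 6 Analysis for the lower bounds

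### 6.1 Preliminaries

We hide an exchange of items $K$ and $K+1$ inside a random perturbation of $f$.

Fix an integer $m\le n$ and $0<\Delta\le1/4$. Call the $2m$ points $b/(4m)$ and $1-b/(4m)$, for $1\le b\le m$, the *sites*. Spread the items $i<K$ evenly over the upper sites and the items $i>K+1$ evenly over the lower sites. Each site holds at most $2n/m$ items.

Put $\varepsilon_K=1$ and $\varepsilon_{K+1}=-1$. Under hypothesis $\pm$, item $i\in\{K,K+1\}$ has score $\frac12\pm\varepsilon_i\frac\Delta2$. Both hypotheses have separation $\Delta$, and their top-$K$ sets differ.

Let $\alpha$ be a function that vanishes at the sites and equals $1$ at $\frac12\pm\frac\Delta2$. Given finitely many functions $\phi_k$ and amplitudes $\gamma_k>0$, write $\phi_\xi=\sum_k\xi_k\phi_k$ and
$$f_\xi(u,v)=\frac12+\frac{u-v}4+R_\xi(u,v),\qquad R_\xi(u,v)=\alpha(u)\phi_\xi(v)-\alpha(v)\phi_\xi(u).$$
Call this family *admissible* if $|\partial_u^\nu R_\xi|\le\nu!/8$ for all integers $0\le\nu\le s$ whenever $|\xi_k|\le\gamma_k$ for all $k$. Each such $f_\xi$ then lies in $\mathcal F_s(8)$ and takes values in $[1/8,7/8]$.

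**Lemma 6.** Let the family be admissible and let $p\le1/2$. Let $t=(t_k)$ be a function of the edges between $\{K,K+1\}$ and the other items, with $\Delta|t_k|\le\gamma_k$. Define
$$V=\sum_k\frac{t_k^2}{\gamma_k^2},\qquad W=\sum_{i\in\{K,K+1\}}\ \sum_{j\sim i,\ j\notin\{K,K+1\}}\big(\varepsilon_i-\phi_t(\theta_j^*)\big)^2.$$
Then every procedure errs, on one of these instances, with probability at least
$$\frac1{16}\Big(\mathbb E\,e^{-C\Delta^2(V+LW)}\Big)^2\ \ge\ \frac1{16}e^{-2C\Delta^2\,\mathbb E(V+LW)}. \tag{11}$$

*Proof.* Draw the $\xi_k$ independently of each other and of the graph, with densities $\gamma_k^{-1}\cos^2(\pi x/(2\gamma_k))$ on $[-\gamma_k,\gamma_k]$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/(4\gamma_k^2)$. So the Hellinger affinity between the density and its shift by $u$ is at least $1-\pi^2u^2/(8\gamma_k^2)$. This is at least $e^{-Cu^2/\gamma_k^2}$ when $|u|\le\gamma_k/4$.

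Fix a graph in which $K\not\sim K+1$. Compare the law of $(\xi,\text{outcomes})$ under $+$ with the law of $(\xi-\Delta t/4,\text{outcomes})$ under $-$. Their first coordinates have affinity at least $e^{-C\Delta^2V}$.

Given a common value of the first coordinate, the winning probabilities differ only on the edges appearing in $W$. There the difference is $\Delta(\varepsilon_i-\phi_t(\theta_j^*))/4$. Two Bernoulli laws with means $x,x'\in[1/8,7/8]$ have affinity at least $e^{-C(x-x')^2}$. The joint affinity is therefore at least $e^{-C\Delta^2(V+LW)}$, and discarding the first coordinate cannot decrease it.

Now average over the graph. The event $K\not\sim K+1$ has probability at least $1/2$ and is independent of $(V,W)$. So the two laws of the data have affinity at least $\frac12\mathbb Ee^{-C\Delta^2(V+LW)}$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. This gives the first bound, and Jensen's inequality gives the second. ∎

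Call a site *touched* if it holds a neighbor of $K$ or $K+1$, and *shared* if it holds a neighbor of each. Set $\varepsilon(v)=1$ if only $K$ touches $v$, set $\varepsilon(v)=-1$ if only $K+1$ does, and set $\varepsilon(v)=0$ otherwise.

Each of the two items sends an expected number of at most $2d/m$ edges to a given site. These counts are independent across items and sites. If $\phi_t(v)=\varepsilon(v)$ at all touched sites, then $W$ counts the edges to shared sites, and hence
$$\mathbb EW\le16d^2/m. \tag{12}$$

### 6.2 Proof of Theorem 2

Use one function $\phi_v$ for each site $v$, equal to $1$ at $v$ and to $0$ at the other sites, with a common amplitude $\gamma$.

*Finite $s$.* Take a fixed smooth $\alpha$ that equals $1$ on $[3/8,5/8]$ and vanishes outside $(1/4,3/4)$. Take $\phi_v(u)=\chi(4m(u-v))$, where $\chi$ is smooth, is supported in $(-1/2,1/2)$, and has $\chi(0)=1$. The supports are disjoint, so $\gamma=cm^{-s}$ is admissible.

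*Analytic case.* Take
$$\alpha(u)=\prod_{v}\frac{u-v}{1/2+\Delta/2-v},\qquad\phi_v(u)=\prod_{v'\ne v}\frac{u-v'}{v-v'},$$
with products over sites. By symmetry, $\alpha(\frac12\pm\frac\Delta2)=1$. Each denominator in $\alpha$ has modulus at least $1/8$. The $k$th nearest site to $v$ is at distance at least $k/(8m)$, so
$$\prod_{v'\ne v}|v-v'|\ge\frac{(2m-1)!}{(8m)^{2m-1}}\ge(8e)^{-2m}.$$
All these polynomials are therefore bounded by $e^{Cm}$ within complex distance $1$ of $[0,1]$. By Cauchy's estimates, $\gamma=e^{-C'm}$ is admissible.

In both cases, take $t_v=\varepsilon(v)$, so that $\mathbb EV\le2d/\gamma^2$. Set $\Delta^2=2c_1\log n/(dL)$, which gives equality in (5). Take $m=\lfloor\omega d\rfloor$, where $\omega\to\infty$ so slowly that $m\le n$ and $L\gamma^2\to\infty$. This is possible by (6) and $p\to0$.

Then $\Delta\le\min\{\gamma,1/4\}$ for large $n$. By (11) and (12), the error probability is at least
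$$\frac1{16}\exp\Big\{-Cc_1\Big(\frac1{L\gamma^2}+\frac dm\Big)\log n\Big\}=n^{-o(1)}.$$
Under the stronger hypotheses, take $\omega=\log n$. Then $L\gamma^2\ge\log n$ for large $n$, and the exponent is bounded. ∎

### 6.3 Proof of part 2 of Theorem 4

Let $\Delta=c\Delta^\star$ with $c$ small. If $L\le d^2$, apply Lemma 6 with no perturbation. Then $V=0$, $\mathbb EW\le2d$ and $\Delta^2dL\lesssim c^2\log n$, so (11) gives the claim.

For $L>d^2$, we perturb at all scales. Let $m$ be a power of two, and take $\alpha$ as in the finite-$s$ case. For each dyadic interval $I\subset[0,1]$ of length $2^k/(4m)$, with $k\ge0$, choose a $C^1$ function $\phi_I$ that equals $0$ to the left of $I$, equals $1$ to its right, and satisfies $|\phi_I'|\le2/|I|$. Give it the amplitude $\gamma_I=c'2^{-k/4}|I|$. Add the constant function $\phi_0=1$ with amplitude $c'$.

Then $|\phi_\xi(0)|\le c'$ and $|\phi_\xi'|\le2c'\sum_k2^{-k/4}$. The family is thus admissible for $s=1$ when $c'$ is a small absolute constant.

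Let $t_0$ be the value of $\varepsilon$ at the leftmost touched site, or $0$ if there is none. For consecutive touched sites $v<v'$, at distance $g/(4m)$, choose an interval $I\subset[v,v']$ of our family with $|I|\ge(v'-v)/4$. Set $t_I=\varepsilon(v')-\varepsilon(v)$, and set all other coefficients to zero.

By telescoping, $\phi_t=\varepsilon$ at every touched site. Also $|t_I|\le2$ and $\gamma_I\gtrsim g^{3/4}/m$. Lemma 6 therefore applies if $m\Delta$ is sufficiently small. There are at most $2m$ pairs of sites at each distance, and both sites of a pair are touched with probability at most $(4d/m)^2$. Hence
$$\mathbb EV\lesssim1+m^2\sum_{g\ge1}m\Big(\frac dm\Big)^2g^{-3/2}\lesssim md^2. \tag{13}$$

*Case $d^2<L\le d^4/\log^2n$.* Take $m\in[\sqrt L,2\sqrt L]$, which is at most $n$ because $d^2\le n$. Then $m\Delta\lesssim c$. By (12) and (13),
$$\Delta^2\,\mathbb E(V+LW)\lesssim\Delta^2d^2\sqrt L\lesssim c^2\log n,$$
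and (11) gives the claim.

*Case $L>d^4/\log^2n$.* Take $m\in[64d^2/\log n,\,128d^2/\log n]$. Again $m\le n$ and $m\Delta\lesssim c$. The event that no site is shared has probability at least
$$(1-4d^2/m^2)^{2m}\ge e^{-16d^2/m}\ge n^{-1/4}.$$
On this event $W=0$. Conditionally on it, the sites remain independent and are no more likely to be touched, so (13) still holds.

Since $\Delta^2md^2\lesssim c^2\log n$, the conditional Jensen inequality gives $\mathbb Ee^{-C\Delta^2(V+LW)}\ge n^{-1/2}$ for small $c$. The first bound in (11) finishes the proof. ∎

## Appendix A. Proofs in Section 5

### A.1 Proof of Lemma 1

Let $Z=\max_\xi(q|U_\xi|-|U_\xi\cap S|)$, and let $S'$ be an independent copy of $S$. For $0<\lambda\le1$, Jensen's inequality gives
$$\mathbb Ee^{\lambda Z}\le\mathbb E\max_\xi\exp\Big(\lambda\sum_{e\in U_\xi}(\mathbf 1_{e\in S'}-\mathbf 1_{e\in S})\Big).$$
Condition on the symmetric difference of $S$ and $S'$, and let $m$ be its size. The nonzero summands are then independent uniform signs.

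By the standard counting bound for halfspaces [7], $4m$ affine functions on $\mathbb R^D$ have at most $\sum_{k\le D}\binom{4m}k$ positivity patterns. This sum is at most $x^{-D}e^{4mx}$ for any $0<x\le1$. Taking $x=\lambda^2/8$ and bounding the maximum by the sum over patterns, we get
$$\mathbb Ee^{\lambda Z}\le(8/\lambda^2)^D\,\mathbb Ee^{\lambda^2m}\le(8/\lambda^2)^De^{4\lambda^2qN}.$$
Here we used that $m$ is binomial with mean at most $2qN$, and that $e^{\lambda^2}-1\le2\lambda^2$. Markov's inequality with $\lambda=\beta/8$ gives the stated bound on $\mathbb P(Z>\beta qN)$. ∎

### A.2 Proof of Lemma 2

Clearly $\varphi'\ge M^{-2}\ge1/A$. We first show that
$$|\varphi^{(\nu)}|\le A^\nu\nu!\qquad(1\le\nu\le r). \tag{14}$$

Fix $u_0$. The derivatives of $\varphi$ at $f_v(u_0)$ up to order $r$ depend only on the degree-$r$ Taylor polynomials at $u_0$ of $f_v$ and of the outer function. The outer function is $f_{v'}$ or the identity. Let $P$ and $\tilde P$ be these polynomials, centered at $u_0$ and with their constant terms removed. Their $k$th coefficients have modulus at most $M^k$, and $P'(0)\ge1/M$.

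On the complex circle $|z|=\rho:=1/(4M^3)$,
$$|P(z)-P'(0)z|\le2M^2\rho^2=\frac\rho{2M}.$$
By Rouché's theorem, for $|\zeta|<\rho/(2M)=1/A$, the equation $P(z)=\zeta$ has exactly one root in $|z|<\rho$, counted with multiplicity. Thus $P^{-1}$ is holomorphic on that disc, and $|\tilde P\circ P^{-1}|\le\sum_{k\ge1}(M\rho)^k\le1$ there. Cauchy's estimates give (14).

Now suppose that a bin meets $f_v([0,1])$ in $[y_0,y_1]$, with $y_0<y_1$. On the whole bin, put
$$\tilde\varphi(y)=\sum_{\nu=0}^re_\nu(y-y_0)^\nu,$$
where $e_\nu=\varphi^{(\nu)}(y_0)/\nu!$ for $\nu<r$, and $e_r$ is chosen so that $\tilde\varphi(y_1)=\varphi(y_1)$.

By Taylor's theorem, $e_r$ is a value of $\varphi^{(r)}/r!$. Hence $|e_\nu|\le A^\nu$ for $1\le\nu\le r$, and $e_1\ge1/A$. Taylor's theorem also bounds the error on $[y_0,y_1]$ by $2(A/B)^r$. The pieces join continuously. Extend $\tilde\varphi$ continuously with slope $1$ over the remaining bins.

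In the relative coordinate $t$ of a bin,
$$\tilde\varphi'-e_1=\sum_{\nu=2}^r\nu e_\nu B^{1-\nu}(t-t_0)^{\nu-1}$$
for some $t_0\in[0,1]$. The absolute values of the coefficients of this polynomial in $t$ sum to at most
$$A\sum_{\nu\ge2}\nu(2A/B)^{\nu-1}\le\frac{8A^2}B\le\frac1{2A}.$$
This gives both $2A\tilde\varphi\in\mathcal S$ and $|\tilde\varphi'|\le2A$. ∎

### A.3 Proof of Lemma 3

Write $G(k)=\psi((k/L-x)/\eta)$. Differentiating the binomial law gives
$$\partial_vQ(v;x)=L\,\mathbb E[G(X'+1)-G(X')]\ge0,\qquad X'\sim\mathrm{Bin}(L-1,v).$$
With probability at least $3/4$, we have $|X'-(L-1)v|\le\sqrt L$. In that case, both $X'/L$ and $(X'+1)/L$ are within $2\sigma\le\eta/2$ of $v$.

If also $|v-x|\le\eta/2$, no clipping occurs and the increment of $G$ equals $1/(L\eta)$. Thus $\partial_vQ(v;x)\ge3/(4\eta)$ for such $v$. Integrate over $[\max\{u',u-\eta/4\},u]$. ∎

## Appendix B. Proof of Proposition 1

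With probability $1-O(n^{-10})$, all degrees lie in $[d/2,3d/2]$ and the graph Laplacian is at least $d/2$ on $\mathbf 1^\perp$ [5, Lemmas 1 and 10 of the arXiv version]. By Hoeffding's inequality, all $y_{ij}$ lie in $[1/8,7/8]$ with probability $1-o(1)$. We work on these events.

**A reference point.** The items other than $K$ and $K+1$ follow a BTL model among themselves, with weight $w_i=3$ in the upper group and $w_i=1$ in the lower group. For $i\in\{K,K+1\}$, let $t_i$ be the fraction of its neighbors in these groups that lie in the upper one. Set $w_i=\Phi(t_i)$, with $\Phi$ defined as follows.

For the spectral method, $\Phi(t)=(5+4t)/(3+2t)$. For the MLE, $\Phi(t)$ is the root $w\in[5/3,9/5]$ of
$$t\Big(\frac38-\frac w{w+3}\Big)+(1-t)\Big(\frac58-\frac w{w+1}\Big)=0.$$
In both cases $\Phi'\ge c>0$. For the MLE, this follows by implicit differentiation: on $[5/3,9/5]$ the first bracket is nonnegative, the second is nonpositive, and they never vanish together.

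Define the residuals
$$R_i=\sum_{j\sim i}(y_{ij}w_j-y_{ji}w_i)\quad\text{(spectral)},\qquad R_i=\sum_{j\sim i}\Big(y_{ij}-\frac{w_i}{w_i+w_j}\Big)\quad\text{(MLE)}.$$
They sum to zero. Given the graph, each has variance $O(d/L)$. The conditional mean is $O(1+d\Delta)$ for $i\in\{K,K+1\}$, is $O(1)$ for their $O(d)$ other neighbors, and is zero elsewhere. Hence
$$\|R\|_2=O_P(\sqrt d),\qquad|R_K|+|R_{K+1}|=o_P(\sqrt d). \tag{15}$$

**The MLE.** Let $x^\circ$ be the centered vector $\log w$. The gradient there is $-R+\lambda x^\circ$. Its norm is $O_P(\sqrt d)$, since $\lambda\sqrt n\lesssim\sqrt d$. On the unit ball around $x^\circ$ in $\mathbf 1^\perp$, the Hessian is at least $cd$. By convexity, with probability $1-o(1)$ the minimizer is $x^\circ+e$, where $\|e\|_2=O_P(d^{-1/2})$.

By the mean value theorem, the $i$th stationarity equation is
$$\sum_{j\sim i}b_{ij}(e_i-e_j)=R_i-\lambda(x_i^\circ+e_i),\qquad b_{ij}\asymp1. \tag{16}$$

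**The spectral method.** Write $\pi_i\propto w_i(1+e_i)$ with $e\perp\mathbf 1$, and put $b_{ij}=y_{ij}w_j\asymp1$. The defining equations become
$$\sum_{j\sim i}b_{ij}(e_i-e_j)=R_i(1+e_i). \tag{17}$$
Multiply by $2(1+e_i)$, sum over $i$, and use $R_i=\sum_{j\sim i}(b_{ij}-b_{ji})$. This gives
$$\sum_i\sum_{j\sim i}b_{ij}(e_i-e_j)^2=\sum_iR_i(1+e_i)^2\le2\|R\|_2\|e\|_2+\|R\|_2\|e\|_2^2.$$
The left side is at least $cd\|e\|_2^2$. So again $\|e\|_2=O_P(d^{-1/2})$.

**Conclusion.** In either case, $\sum_{j\sim i}|e_j|\lesssim\sqrt d\,\|e\|_2=O_P(1)$. Equations (15)–(17) then give $e_K,e_{K+1}=o_P(d^{-1/2})$.

On the other hand, the binomial central limit theorem gives
$$\sqrt{\frac{2d}{1-p}}\,(t_K-t_{K+1})\Rightarrow N(0,1).$$
Since $\Phi'\ge c$, item $K+1$ is ranked strictly above item $K$ with probability $\frac12-o(1)$. The output is then incorrect. ∎

## Appendix C. Proof of part 1 of Theorem 4

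For $L\le d^2$, Theorem 1 applies. For larger $L$, we refine the output of Algorithm 1 by matching opponents of nearly equal rank.

**Lemma 7.** In the setting of Theorem 4, there is a constant $C_1=C_1(M)$ with the following property. Let $\max\{\sigma,1/n\}\le\delta\le1/d$. Fix a $\delta$-accurate ordering and a set of used pairs, at most $n/8$ at each item. Suppose that each unused pair is observed independently, with fresh outcomes, with probability $q\le p$, where
$$nq\ge C_1\sqrt{\log n/\delta}.$$
Then one can compute in polynomial time an ordering that is $C_1\sqrt{\delta\log n}/(nq)$-accurate with probability $1-O(n^{-10})$.

*Proof.* Fix $i\ne l$. At least $n/2$ other items form unused pairs with both. List them in the given order and cut the list into blocks of $k=\lceil n\delta\rceil$ items, discarding the remainder. There are between $1/(8\delta)$ and $1/\delta$ blocks.

The blocks occupy disjoint intervals of ranks. By (7), their score diameters $D_b$ satisfy $\sum_b(D_b-2\delta)_+\le1$. So at least $1/(16\delta)$ blocks have diameter at most $18\delta$. Call these blocks *narrow*.

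Call a block *active* if $i$ and $l$ each have exactly one fresh neighbor in it, say $j$ and $j'$. Since $kq\le2$, this has probability
$$\rho=\big(kq(1-q)^{k-1}\big)^2\asymp(nq\delta)^2.$$
Put $\eta=76M\delta$. Let $T_{il}$ be the sum of $\psi((y_{ij}-y_{lj'})/\eta)$ over the active blocks.

Given that a block is active, $j$ and $j'$ are independent and uniform in it. Because $\psi$ is odd, symmetry gives $\mathbb E\,Q(y_{ij'}^*;y_{ij})=0$. The conditional mean of the block's contribution is therefore
$$\mathbb E\big[Q(y_{ij'}^*;y_{ij})-Q(y_{lj'}^*;y_{ij})\big].$$
This is nonnegative if $\theta_i^*\ge\theta_l^*$ and nonpositive if $\theta_i^*\le\theta_l^*$.

In a narrow block, $|y_{ij}-y_{ij'}^*|\le\sigma+18M\delta\le\eta/4$ with probability at least $3/4$. Put $v=\rho/\delta\asymp(nq)^2\delta$. For $\theta_i^*>\theta_l^*$, Lemma 3 gives
$$\mathbb ET_{il}\gtrsim v\min\{(\theta_i^*-\theta_l^*)/\delta,\,1\}.$$

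The blocks contribute independently, with total variance at most $v$, and $v\gtrsim C_1^2\log n$. By Bernstein's inequality, $|T_{il}-\mathbb ET_{il}|\le8\sqrt{v\log n}$ for all pairs, with probability $1-O(n^{-10})$.

Certify $i\succ l$ when $T_{il}>8\sqrt{v\log n}$. Then no certificate is false. For $C_1$ large, every pair with $\theta_i^*-\theta_l^*\ge C_1\sqrt{\delta\log n}/(nq)$ is certified. Output any consistent ordering. ∎

Now let $L>d^2$, and put
$$\delta_*=\max\{\sigma,\ (20C_1)^2\log n/d^2\}.$$
For large $c_0$, we have $\delta_*\le1/d$. Choose the integer $T\ge0$ with $2^T\delta_*\in(1/(2d),1/d]$.

Split the edges at random into disjoint batches with the following marginal edge probabilities:

- an initial batch, with probability $p/2$;
- batches $t=T,\dots,1$, with probabilities $q_t$ given by $nq_t=2C_1\sqrt{\log n/(2^t\delta_*)}$;
- a final batch, with probability $p/4$.

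This is possible because $\sum_tnq_t\le5C_1\sqrt{\log n/\delta_*}\le d/4$.

Run Algorithm 1 on the initial batch with $r=1$ and $B=\lfloor d/(4c_*)\rfloor$. Here $\tau\lesssim1/d$. By Theorem 3, the accuracy is $O(d^{-1}\sqrt{\log n/d})$, which is at most $2^T\delta_*$ for large $c_0$.

Given the earlier batches, each unused pair enters the next batch independently. Its conditional probability lies between the marginal probability and twice that value, so it is at most $p$. All degrees are at most $2d\le n/8$ with probability $1-O(n^{-10})$. Lemma 7 therefore applies to each batch in turn.

Batch $t$ improves the accuracy from $2^t\delta_*$ to $2^{t-1}\delta_*$. The final batch improves it from $\delta_*$ to
$$4C_1\sqrt{\delta_*\log n}\,/\,d\lesssim\Delta^\star.$$
There are $O(\log n)$ rounds, so the total failure probability is $O(n^{-9})$. ∎
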